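# A Sharp Threshold for Online Nonlinear Control from Noisy Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the kernelized nonlinear regulator when the state is seen only through a noisy sensor. Learnability is decided by comparing two lengths. One is the standard deviation $\tau$ of the sensor noise. The other is the resolution $\ell$ of the features, meaning that they are arbitrary bounded functions blurred by a Gaussian of width $\ell$.

If $\ell>\tau$, polynomially many episodes suffice to compete with the best history-dependent controller, for every bounded cost. If $\ell<\tau$, every algorithm can be forced to incur linear regret for exponentially many episodes. When $\ell$ exceeds $\tau$ by a sufficient factor, we obtain the optimal $\widetilde O(\sqrt T)$ rate, with polynomial dependence on the dimensions and the horizon. The upper bounds extend to sensors that measure only part of the state.

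## 1 Introduction

Kakade et al. (2020) showed that the system $x_{h+1}=W^\star\phi(x_h,u_h)+\epsilon_h$ can be controlled with $\sqrt T$ regret, however irregular the features $\phi$ are. Their algorithm regresses the next state on the current features, so it needs the state exactly. Physical controllers receive only measurements. The regressors are then hidden, least squares is biased, and the optimal controller depends on the whole history.

For linear systems, the Kalman filter resolves these difficulties. A nonlinear system generally has no finite-dimensional filter. This work determines when its control can still be learned from polynomially many episodes.

**The Output Feedback Problem.** Consider
$$x_{h+1}=Ax_h+W^\star\phi(x_h,u_h)+\epsilon_h,\qquad y_h=Cx_h+v_h,$$
where $x_h\in\mathbb R^m$, $\phi$ takes values in $\mathbb R^d$, and $u_h$ lies in a measurable space $\mathcal U$. The noises are independent, with $\epsilon_h\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$, and $v_h$ i.i.d. centered Gaussian. The initial state is $x_0=z+\epsilon_{-1}$, where $z$ has an arbitrary law.

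Everything is known except $W^\star$, which lies in a known set $\mathcal W$ of matrices of spectral norm at most $B$. We take $B\ge\sigma$. The *basic model* is $A=0$, $C=I$, $v_h\sim\mathcal N(0,\tau^2I)$ with $\tau>0$.

A *controller* $\pi$ draws $u_h$ using $(y_{0:h},u_{0:h-1})$. The cost of an episode is a known measurable function $c(x_{0:H},u_{0:H-1})\in[0,1]$, with mean $J^\pi(W)$ in model $W$. In episode $t$ the learner runs any controller $\pi^t$, and sees its outputs and its realized cost. For an arbitrary class $\Pi$ of controllers,
$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(J^{\pi^t}(W^\star)-\inf_{\pi\in\Pi}J^\pi(W^\star)\Big).$$

**Our Contributions.** Say that $\phi$ has *resolution* $\ell$ if
$$\phi(x,u)=\mathbb E\,\psi(x+\ell\xi,u),\qquad \xi\sim\mathcal N(0,I),$$
for some measurable $\psi$ with $\|\psi\|\le1$. Resolution $0$ allows all bounded features. The *control rank* $r$ is the dimension of the span of the functions $\{\phi(\cdot,u):u\in\mathcal U\}$.

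**Theorem 1.1** (Informal statement; basic model). *Fix $\sigma,\tau,\ell$. Below, $\gamma>0$ depends only on these three numbers.*

1. *If $\ell>\tau$, regret $\mathrm{poly}(m,d,r,H,B)\,T^{1-\gamma}$ is achievable.*
2. *If $\ell\ge165\tau$ and $\tau\le\sigma$, regret $\mathrm{poly}(m,d,r,H,B)\,\widetilde O(\sqrt T)$ is achievable.*
3. *If $\ell<\tau$, there are problems with $H=1$ and $d,r,B=O(m)$ on which every algorithm has regret at least $T/4$ for $T\le e^{\gamma m}$.*

Three aspects of this result deserve mention.

- (*Exact threshold*) The transition is at $\ell=\tau$, with no factor depending on dimension, although the sensor error has norm about $\tau\sqrt m$.
- (*Few assumptions*) We assume no stability, filter stability, finite memory or persistent excitation. Costs and controllers may be discontinuous.
- (*Partial measurements*) The upper bounds cover, for instance, mechanical systems in which only positions are measured.

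**Notation.** Norms are Euclidean or spectral. We write $\phi_h=\phi(x_h,u_h)$. The letters $\xi,\xi_i$ denote independent standard Gaussian vectors. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides logarithms of $T\ge2$ and of the problem parameters.

## 2 Related Work

The fully observed model is due to Mania et al. (2022), and the closest earlier work is that of Kakade et al. (2020). Later results on optimal exploration (Wagenmaker et al., 2023), logarithmic regret (Wang et al., 2025) and posterior sampling (Flynn et al., 2026) also observe the state.

Learning with output feedback has been studied mainly for linear dynamics (Lale et al., 2020; Lee et al., 2026), including with exactly decodable nonlinear observations (Mhammedi et al., 2020). Lale et al. (2024) treat nonlinear systems by modeling the next output as a function of recent outputs and inputs, so the arguments of their nonlinearity are observed.

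Results for partially observed Markov decision processes (Liu et al., 2022; Uehara et al., 2022) scale with the number of latent states or with the rank of a linear representation. Neither is polynomially bounded in general here. Even for finite multi-step revealing models, regret with polynomial coefficients can be forced to $T^{2/3}$ (Chen et al., 2023). We know of no earlier polynomial guarantee or threshold for our model.

Several tools come from elsewhere. Unbiased corrections for noisy regressors go back to Stefanski (1989), and adding noise and then extrapolating to Cook and Stefanski (1994). Splitting one Gaussian observation into independent copies is known as data fission (Leiner et al., 2023). Our use of analytic continuation resembles work on population recovery (Polyanskiy et al., 2017). The lower bound combines wiretap coding (Wyner, 1975; Leung-Yan-Cheong and Hellman, 1978; Hayashi, 2006) with a private computation of AND in the style of Feige et al. (1994).

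## 3 Main Results

**Assumption 1** (Observability). There are a known delay $k\ge0$ and a known linear map $L$ such that, for all $W\in\mathcal W$ and all controls,
$$\hat x_h:=L(y_h,\dots,y_{h+k})=x_h+\zeta_h .$$
Here $\zeta_h$ is a fixed, known linear function of $(v_{h:h+k},\epsilon_{h:h+k-1})$ with $\mathrm{Cov}(\zeta_h)\preceq\tau^2I$. Outputs are recorded up to time $H+k$.

This is a form of strong observability (Hautus, 1983). The basic model has $k=0$. For a system with state $(q,\dot q)$, kinematics $q_{h+1}=q_h+\Delta\dot q_h+\text{noise}$, unknown forces and a position sensor, take $\hat x_h=(y_h,(y_{h+1}-y_h)/\Delta)$.

**Assumption 2** (Features). The features have resolution $\ell$ and finite control rank $r\ge1$.

Finite control sets have $r\le|\mathcal U|$. Features affine in $u\in\mathbb R^p$ have $r\le p+1$. Throughout, put
$$\varsigma=\sigma+(1+\|A\|)\tau,\qquad \Gamma=(B+\varsigma)/\sigma .$$

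### 3.1 The probing algorithm

Choose $u^1,\dots,u^r$ so that the functions $\phi(\cdot,u^i)$ maximize the absolute determinant within a factor of two. By Cramer's rule, every $\phi(\cdot,u)$ is a combination of them with coefficients in $[-2,2]$ (Awerbuch and Kleinberg, 2004).

A *probe* of $(\pi,h)$ is an episode that follows $\pi$ before time $h$, applies an independent uniform $u\in\{u^1,\dots,u^r\}$ at time $h$, and then applies a fixed control. Its *record* is $(u,\hat x_h,\hat x_{h+1}-A\hat x_h)$.

For $Q\succeq0$, define the uncertainty
$$X_Q=\min\Big\{1,\frac d{\sigma^2}\sum_{h<H}\phi_h^\top Q\phi_h\Big\},\qquad U_Q^\pi(W)=\mathbb E_W^\pi X_Q^2 .$$
Let $\eta=\sigma/(T^2\sqrt{H+k})$, and let $\mathcal W_0\subset\mathcal W$ be an $\eta$-net of size at most $(1+2B/\eta)^{md}$. Set
$$K=\lceil2d\log(2B/\eta)\rceil+1,\qquad\beta=\log(2KHT|\mathcal W_0|).$$
Given a set $\mathcal W_j\subset\mathcal W_0$, let $Q_j$ maximize the determinant over
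$$\mathcal Q_j=\mathrm{conv}\big(\{\eta^2I\}\cup\{V^\top V:V\in\mathcal W_j-\mathcal W_j\}\big).$$

**Algorithm 1** (input: a batch size $N$). For $j=0,1,\dots$:

1. Choose any $W_j\in\mathcal W_j$, and a controller $\pi_j$ with $U^{\pi_j}_{Q_j}(W_j)\ge\frac12\sup_\pi U^\pi_{Q_j}(W_j)$.
2. For $h=0,\dots,H-1$, run $N$ probes of $(\pi_j,h)$. Discard each model whose likelihood on these $N$ records is below $e^{-\beta}$ times the largest among the remaining models. Call the final set $\mathcal W_{j+1}$.
3. If $Q_j\preceq e^2Q_{j+1}$, return $(\widehat W,\widehat Q,\widehat{\mathcal W})=(W_j,Q_j,\mathcal W_j)$.

Our results are statistical. We do not address the running time of these optimizations.

### 3.2 Regret Bounds

#### Above the threshold

**Theorem 3.1** (Learning from outputs alone). *Suppose Assumptions 1 and 2 hold with $\ell>\tau$, and let $\theta=(1-\tau^2/\ell^2)/7$. For $KH\le n\le T$, Algorithm 1 with $N=\lfloor n/(KH)\rfloor$ uses at most $n$ episodes. With probability at least $1-2/T$, simultaneously for all controllers and all costs in $[0,1]$,*
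$$|J^\pi(\widehat W)-J^\pi(W^\star)|\le\widetilde O\Big(r\Gamma\sqrt{dH}\,\big(md^2H/n\big)^{\theta/8}\Big).$$
*Planning in $\widehat W$ afterwards gives $\mathbb E[\mathrm{Regret}_T]\le\widetilde O(r\Gamma mdH\,T^{1-\theta/9})$ for a suitable $n$.*

This result does not use realized costs. It also allows a new cost function to be announced in every episode.

**Theorem 3.2** ($\sqrt T$ regret). *Suppose Assumptions 1 and 2 hold with $\ell\ge165\,\tau\max\{1,\tau/\sigma\}^2$. Algorithm 1, followed by the bandit phase of Appendix B.3, satisfies*
$$\mathbb E[\mathrm{Regret}_T]\le\widetilde O\big(r^2\Gamma^2m^2d^3\sqrt{H^3T}\big).$$

The exponent of $T$ is optimal, since features that ignore $x$ already encode a two-armed bandit.

**Remark 3.3** (Random Fourier features). A sinusoid of frequency $\omega$ is the blur of the same sinusoid multiplied by $e^{\ell^2\|\omega\|^2/2}$. Random Fourier features, as used in the experiments of Kakade et al., therefore have every resolution once $B$ is rescaled by the largest such factor. They also have $r\le2d$. Hence they admit $\widetilde O(\sqrt T)$ regret at every noise level.

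**Remark 3.4** (Unrestricted controls). In the basic model, finite control rank can be dropped at the price of a coarser resolution. Theorem 3.1 holds with $r=1$ if $\tau$ is replaced by $\sqrt{m+1}\,\tau$. Theorem 3.2 holds with $r=1$ if $165$ is replaced by $330(m+1)^{3/2}$. See Appendix B.4.

#### Below the threshold

**Theorem 3.5** (Exponential lower bound). *Let $\sigma>0$ and $0\le\ell<\tau$. There is $\gamma>0$ such that, for all large $m$, some instance of the basic model has the following properties.*

- *It has $H=1$, features of resolution $\ell$, $d,r\le m$ and $B\le\sigma m$.*
- *For every algorithm and every $T\le e^{\gamma m}$, some $W^\star\in\mathcal W$ gives $\mathbb E[\mathrm{Regret}_T]\ge T/4$.*

*This holds even if $\Pi$ consists of the constant controllers and $x_1$ is revealed exactly.*

### 3.3 Proof Techniques

The first key lemma shows that two models which disagree on the hidden trajectory can be told apart from outputs.

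**Lemma 3.6** (Identification). *Let $W,W'\in\mathcal W$, and let $D$ be the Hellinger distance between their laws for the record of a probe of $(\pi,h)$. Then*
$$\mathbb E_W^\pi\|(W'-W)\phi_h\|^4\lesssim(r\sigma\Gamma)^4D^\alpha,$$
*with $\alpha=\theta$ under the conditions of Theorem 3.1 and $\alpha=2$ under those of Theorem 3.2.*

Its proof never compares the two models' state distributions. For this reason, errors do not compound over the horizon.

The second lemma is a higher-order version of the simulation lemma of Kakade et al.

**Lemma 3.7** (Cubic simulation lemma). *Fix $W$, $Q$, $\pi$ and $c$, and let $U=U_Q^\pi(W)$. There is a polynomial $p^\pi$ of degree at most three such that every $V$ with $V^\top V\preceq dQ$ satisfies*
$$U_Q^\pi(W+V)\le12U,\qquad |J^\pi(W+V)-J^\pi(W)|\le7U^{1/4},\qquad|J^\pi(W+V)-p^\pi(V)|\le50U .$$

When $\alpha=2$, about $\sqrt T$ probes make $U$ of order $T^{-1/2}$. The remaining partially observed problem is then, to that accuracy, a linear bandit over cubic monomials.

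The lower bound views the blur and the sensor as two Gaussian channels. If $\ell<\tau$, the state can carry a key that the dynamics read and the sensor cannot. The key then masks all partial progress toward the optimal control.

## 4 Discussion

Polynomial learnability survives sensor noise when the features are coarser than that noise, and fails in the worst case when they are finer. Several questions remain.

**Near the threshold:** The case $\ell=\tau$ is open, as is the best exponent of $T$ between the regimes of Theorems 3.1 and 3.2.

**Initial conditions:** The upper bounds hold for every law of $z$, while the lower bound chooses this law. We do not know whether the threshold moves when $z$ is deterministic.

**Sharper bounds:** We have not optimized the polynomials. Our dependence on $B/\sigma$ is polynomial, whereas it is logarithmic with an observed state.

## A Additional Notation and Standard Facts

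**(F1) Hellinger distance.** Let $D^2=\int(\sqrt p-\sqrt q)^2$. By Cauchy–Schwarz, every statistic $F$, possibly randomized, satisfies
$$(\mathbb E_pF-\mathbb E_qF)^2\le2D^2(\mathbb E_pF^2+\mathbb E_qF^2).$$

**(F2) Decorrelation.** For positive weights $p_i$ summing to one, Cauchy–Schwarz gives
$$\mathrm{Cov}(\zeta^1,\dots,\zeta^n)\preceq\mathrm{diag}\big(\mathrm{Cov}(\zeta^i)/p_i\big).$$
Suppose the blocks are jointly centered Gaussian with known covariance. By adding independent Gaussian noise, we can then make them independent, with any covariances dominating $\mathrm{Cov}(\zeta^i)/p_i$.

**(F3) Hypercontractivity** (Nelson, 1973). The operator $O_\varrho G(x)=\mathbb EG(\varrho x+\sqrt{1-\varrho^2}\,\xi)$ multiplies Hermite coefficients of degree $j$ by $\varrho^j$. Under the standard Gaussian measure, $\|O_{1/\sqrt5}G\|_{L^6}\le\|G\|_{L^2}$. This extends to vector-valued $G$ because $\|O_\varrho G\|\le O_\varrho\|G\|$ pointwise.

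**(F4) Two-constants theorem for a slit disc** (see Garnett and Marshall, 2005). Let $\Psi$ be analytic on the unit disc, with $|\Psi|\le1$ there and $|\Psi|\le\delta\le1$ on $[\varrho_0,1)$. Then $|\Psi(0)|\le\delta^{\kappa}$, where $\kappa=\frac2\pi\arcsin\frac{1-\varrho_0}{1+\varrho_0}$.

**(F5) Misspecified linear bandits** (Lattimore et al., 2020, Proposition 5.1). Consider $n$ arms with rewards in $[0,1]$ and known features in $\mathbb R^p$. Suppose the means are uniformly within $\varepsilon$ of a linear function of the features. Phased elimination has expected regret $\widetilde O(\sqrt{pT\log(nT)}+\varepsilon T\sqrt p)$.

## B Analysis of the Upper Bounds

Replacing $W^\star$ by its nearest net point changes the law of all $T$ trajectories by at most $T(H+k)\eta^2/(2\sigma^2)$ in relative entropy. By Pinsker's inequality, every probability and every $J^\pi$ changes by at most $1/T$, so the regret changes by $O(1)$. We therefore assume $W^\star\in\mathcal W_0$.

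### B.1 Simulation Analysis

*Proof of Lemma 3.7.* Write $X=X_Q$, and let
$$\chi_h=\mathbf 1\Big\{\frac d{\sigma^2}\sum_{i\le h}\phi_i^\top Q\phi_i\le1\Big\}.$$
For $t\in[0,1]$, let $P_t$ be the trajectory law when step $h$ uses the matrix $W+t\chi_hV$. The sensor and controller factors cancel in the likelihood ratio, so $dP_t/dP_0=\exp(tM-t^2Y/2)$, where
$$M=\frac1{\sigma^2}\sum_h\chi_h\langle V\phi_h,x_{h+1}-Ax_h-W\phi_h\rangle,\qquad Y=\frac1{\sigma^2}\sum_h\chi_h\|V\phi_h\|^2\le X\le1 .$$
Since $Y\le1$, the variable $M$ is sub-Gaussian under $P_0$, which justifies differentiating under expectations.

Put $M_t=M-tY$. The first and fourth derivatives of the density equal the density times $M_t$ and times $M_t^4-6M_t^2Y+3Y^2$, respectively. The fourth derivative integrates to zero. Hence $\mathbb E_tM_t^4\le6(\mathbb E_tM_t^4)^{1/2}(\mathbb E_tY^2)^{1/2}$, which gives
$$\mathbb E_tM_t^4\le36\,a(t),\qquad a(t):=\mathbb E_tX^2 .$$
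By Hölder's inequality and $X\le1$,
$$|a'(t)|=|\mathbb E_t[X^2M_t]|\le a(t)^{3/4}(36a(t))^{1/4}=\sqrt6\,a(t).$$
Thus $a(t)\le e^{\sqrt6}a(0)\le12U$.

Couple $P_1$ and the model $W+V$ using the same randomness. They agree up to and including $(x_h,u_h)$ at the first $h$ with $\chi_h=0$. If such an $h$ exists, then $X=1$ in both. Therefore
$$U_Q^\pi(W+V)=a(1),\qquad |J^\pi(W+V)-\mathbb E_1c|\le a(1).$$
This proves the first claim. The second follows from $|\mathbb E_1c-\mathbb E_0c|\le\sup_t\mathbb E_t|M_t|\le(432U)^{1/4}$ and $a(1)\le(12U)^{1/4}$.

For the third claim, take
$$p^\pi(V)=\mathbb E_0\Big[c\Big(1+M+\frac{M^2-Y}2+\frac{M^3-3MY}6\Big)\Big].$$
The indicators $\chi_h$ do not depend on $V$, so $M$ is linear and $Y$ is quadratic in $V$. Hence $p^\pi$ has degree at most three. Taylor's theorem gives $|\mathbb E_1c-p^\pi(V)|\le\frac{36+36+3}{24}\cdot12U\le38U$. Adding the coupling error $12U$ completes the proof. ∎

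### B.2 Identification Analysis

*Proof of Lemma 3.6.* Put $V=W'-W$ and $\overline W=(W+W')/2$. Let $(x,u)$ be the state and control at time $h$ of the probe, and let $g=V\phi(x,u)$. Expectations without a superscript refer to the probe. With $s=\min\{\sigma,\tau\}$, the probe has three properties.

**(P1)** We have $\mathbb E_W^\pi\|V\phi_h\|^4\le16r^4\,\mathbb E_W\|g\|^4$. Indeed, $x_h$ has the same law under $\pi$ and under the probe, and $\|V\phi_h\|\le2\sum_i\|V\phi(x_h,u^i)\|$.

**(P2)** Under either model, there is a $\sigma$-field $\mathcal G$ determining $u$, given which $x\sim\mathcal N(\mu,s^2I)$ for a $\mathcal G$-measurable $\mu$. To see this, split off from $\epsilon_{h-1}$ an independent component of covariance $s^2I$. Then condition on $u$ and on the rest of the randomness generating $x$.

**(P3)** Under $W$ the record is $(u,\,x+\zeta,\,W\phi(x,u)+\zeta')$, and likewise under $W'$. The pair $(\zeta,\zeta')$ is centered Gaussian with a known covariance and is independent of $(\mathcal G,x)$. Also $\mathrm{Cov}(\zeta)\preceq\tau^2I$ and $\mathrm{Cov}(\zeta')\preceq\varsigma^2I$. This holds because $\zeta=\zeta_h$ and $\zeta'=\epsilon_h+\zeta_{h+1}-A\zeta_h$ involve only noise from time $h$ onward.

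By (P1), it suffices to prove $\mathbb E_W\|g\|^4\lesssim(\sigma\Gamma)^4D^\alpha$. We suppress the argument $u$.

**The case $\ell>\tau$.** Let $\lambda=\tau^2/\ell^2$ and $\varrho_0=(1+\lambda)/2$, and fix $\varrho\in[\varrho_0,1]$. Apply (F2) with weights $\lambda/\varrho_0$ and $1-\lambda/\varrho_0$. From the record we obtain
$$b=x+\sqrt\varrho\,\ell\xi_0,\qquad f=W\phi(x)+\nu\xi_3,\qquad \nu^2=\frac{2\varsigma^2}{1-\lambda}.$$
Under $W'$, the same procedure gives these formulas with $W'$ in place of $W$. Set $b_i=b+\sqrt{1-\varrho}\,\ell\xi_i$ for $i=1,2$, and
$$F_\varrho=\langle V\psi(b_1),\,f-\overline W\psi(b_2)\rangle .$$

Let $\psi_{\mathbf j}(x)$ be the orthonormal Hermite coefficients of $\xi\mapsto\psi(x+\ell\xi)$. Then $\psi_{\mathbf 0}=\phi$ and $\sum_{\mathbf j}\|\psi_{\mathbf j}\|^2\le1$. The vectors $(b_i-x)/\ell$ are standard Gaussians with correlation $\varrho$, so
$$\mathbb E_W[F_\varrho\mid x,u]=\langle g,W\phi(x)\rangle-\sum_{\mathbf j}\varrho^{|\mathbf j|}\langle V\psi_{\mathbf j}(x),\overline W\psi_{\mathbf j}(x)\rangle .$$
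The right side is a power series in $\varrho$ whose coefficients have absolute sum at most $4B^2$. At $\varrho=0$ it equals $-\frac12\|g\|^2$. The corresponding series under $W'$ equals $+\frac12\|g\|^2$ there.

Consequently $\Psi(\varrho)=\mathbb E_{W'}F_\varrho-\mathbb E_WF_\varrho$ extends analytically to the unit disc, with
$$|\Psi|\le8(\sigma\Gamma)^2,\qquad\Psi(0)\ge\tfrac12\mathbb E_W\|g\|^2 .$$
Under both models $\mathbb EF_\varrho^2\le4B^2(4B^2+\nu^2)$. So (F1) gives $|\Psi|\le8(\sigma\Gamma)^2D/\sqrt{1-\lambda}$ on $[\varrho_0,1]$.

The exponent in (F4) is at least $(1-\lambda)/(2\pi)\ge\theta$. Hence
$$\Psi(0)\le8(\sigma\Gamma)^2\big(D/\sqrt{1-\lambda}\big)^\theta\lesssim(\sigma\Gamma)^2D^\theta .$$
The first inequality is trivial if $D>\sqrt{1-\lambda}$, and the second uses $\theta=(1-\lambda)/7$. Since $\|g\|^2\le4B^2$, the claim follows.

**The case $\ell\ge165\tau^3/s^2$.** This is the hypothesis of Theorem 3.2. Apply (F2) to $(\zeta,\zeta,\zeta,\zeta,\zeta')$ with equal weights to obtain
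$$b_i=x+\sqrt5\,\tau\xi_i\quad(i\le4),\qquad f=W\phi(x)+\sqrt5\,\varsigma\xi_5 .$$
Let $\tilde\phi(b)=\mathbb E\psi(b+\sqrt{\ell^2-5\tau^2}\,\xi)$. Then $\|\tilde\phi\|\le1$ and $\mathbb E[\tilde\phi(b_i)\mid x,u]=\phi(x)$. Define
$$F=\langle V\tilde\phi(b_1),V\tilde\phi(b_2)\rangle\,\langle V\tilde\phi(b_3),\,f-\overline W\tilde\phi(b_4)\rangle .$$
Given $(x,u)$, its mean is $-\frac12\|g\|^4$ under $W$ and $+\frac12\|g\|^4$ under $W'$. Under either model, integrating over $\xi_5$ and applying Hölder's inequality gives
$$\mathbb EF^2\le(4B^2+5\varsigma^2)\,\mathbb E\|V\tilde\phi(b_1)\|^6. \tag{B.1}$$

We now bound this sixth moment by the signal $\mathbb E\|g\|^4$. Condition on $\mathcal G$, and put
$$t_0=s^2,\qquad t_1=s^2+5\tau^2,\qquad t_2=s^2+\ell^2,\qquad G(\xi)=V\psi(\mu+\sqrt{t_2}\,\xi).$$
Then $g$ has the law of $O_{\sqrt{t_0/t_2}}G(\xi)$, and $V\tilde\phi(b_1)$ has the law of $O_{\sqrt{t_1/t_2}}G(\xi)$. For $t\le t_2$, write
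$$\Phi(t)=\|O_{\sqrt{t/t_2}}G\|_{L^2}^2=\sum_j(t/t_2)^je_j,\qquad e_j\ge0,\quad\sum_je_j\le4B^2 .$$
Since $t_1\le6\tau^2$ and $165^2\ge30^3$, we have $5t_1\le t_0^{2/3}t_2^{1/3}\le t_2$. By (F3), then Hölder's inequality for the series, then Jensen's inequality,
$$\mathbb E\big[\|V\tilde\phi(b_1)\|^6\mid\mathcal G\big]\le\Phi(5t_1)^3\le\Phi(t_0)^2\Phi(t_2)\le4B^2\,\mathbb E\big[\|g\|^4\mid\mathcal G\big]. \tag{B.2}$$

Let $Z=\mathbb E_W\|g\|^4+\mathbb E_{W'}\|g\|^4$. Combining (F1), (B.1) and (B.2) gives $Z^2/4\le8B^2(4B^2+5\varsigma^2)D^2Z$. Hence $Z\lesssim(\sigma\Gamma)^4D^2$. ∎

### B.3 Regret Analysis (and proofs of Theorems 3.1 and 3.2)

**Lemma B.1** (Exploration). *Algorithm 1 stops within $K$ rounds. Every $V\in\widehat{\mathcal W}-\widehat W$ satisfies $V^\top V\preceq d\widehat Q$. If $N\le T$ and Lemma 3.6 holds with exponent $\alpha$, then with probability at least $1-1/T$ we have $W^\star\in\widehat{\mathcal W}$ and*
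$$\sup_\pi U^\pi_{\widehat Q}(\widehat W)\lesssim\varepsilon_N:=(r\Gamma)^4d^2H^2(\beta/N)^{\alpha/2}.$$

*Proof.* As in $D$-optimal design, first-order optimality gives $\mathrm{tr}(Q_j^{-1}Q)\le d$ for all $Q\in\mathcal Q_j$. In particular $Q\preceq dQ_j$, which proves the second claim.

Since $\mathcal Q_{j+1}\subset\mathcal Q_j$, the eigenvalues $\mu_1\le\dots\le\mu_d$ of $Q_j^{-1}Q_{j+1}$ sum to at most $d$. If round $j$ does not stop, then $\mu_1<e^{-2}$, so
$$\sum_i\log\mu_i\le-2+\sum_{i\ge2}(\mu_i-1)\le-1 .$$
As $\eta^{2d}\le\det Q_j\le(2B)^{2d}$, there are at most $K$ rounds.

Next, condition on the past before a batch of probes, and fix $W\in\mathcal W_0$. Let $\Lambda$ be its likelihood ratio to $W^\star$ on the batch, and let $D$ be the Hellinger distance for one record. Markov's inequality, applied to $\Lambda$ and to $\sqrt\Lambda$, gives
$$\Pr(\Lambda>e^\beta)\le e^{-\beta},\qquad\Pr(\Lambda\ge e^{-\beta})\le e^{\beta/2-ND^2/2}.$$
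Take a union bound over models and batches. With probability at least $1-1/T$, the model $W^\star$ is never discarded, and every survivor of a batch has $D^2\le3\beta/N$ for that batch.

On this event, Lemma 3.6 and the triangle inequality give
$$\mathbb E_{W^\star}^{\pi_j}\|V\phi_h\|^4\lesssim(r\sigma\Gamma)^4(\beta/N)^{\alpha/2}$$
for all $h$ and all $V\in\mathcal W_{j+1}-\mathcal W_{j+1}$. The right side also dominates $\eta^4$. The map $Q\mapsto\mathbb E(\phi_h^\top Q\phi_h)^2$ is convex, so it obeys the same bound on all of $\mathcal Q_{j+1}$. Hence $U^{\pi_j}_{Q_{j+1}}(W^\star)\lesssim\varepsilon_N$.

In the final round $Q_j\preceq e^2Q_{j+1}$. The choice of $\pi_j$ and Lemma 3.7 then give
$$\sup_\pi U^\pi_{Q_j}(W_j)\le2U^{\pi_j}_{Q_j}(W_j)\le24U^{\pi_j}_{Q_j}(W^\star)\le24e^4U^{\pi_j}_{Q_{j+1}}(W^\star)\lesssim\varepsilon_N .\qquad∎$$

*Proof of Theorem 3.1.* On the event of Lemma B.1, Lemma 3.7 bounds the error by $O(\varepsilon_N^{1/4})$ for all controllers and costs. Substituting $\alpha=\theta$ and $\beta/N=\widetilde O(md^2H/n)$ gives the first statement.

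For the regret, take $n=\lceil T^{1-\theta/9}\rceil$ and afterwards play a controller in $\Pi$ that is $1/T$-optimal for $\widehat W$. (If $n<KH$, the error bound is vacuous and holds for any model.) The expected regret is $O(n)$ plus $2T$ times the error bound, and $n^{-\theta/8}\le T^{-\theta/9}$. ∎

*Proof of Theorem 3.2.* Take $N=\lceil r^2\Gamma^2md^2\sqrt{HT}\rceil$. If $KHN>T$, the claimed bound is trivial. Otherwise run Algorithm 1.

For each $W\in\widehat{\mathcal W}$, choose a controller in $\Pi$ that is $1/T$-optimal for $W$. Treat these controllers as the arms of a bandit with reward $1-c$. The feature vector of arm $\pi$ lists the coefficients of $1-p^\pi$, where $p^\pi$ comes from Lemma 3.7 at $(\widehat W,\widehat Q)$. These vectors are known and have dimension at most $(md+1)^3$. Run (F5) for the remaining episodes.

On the event of Lemma B.1, some arm is $1/T$-optimal for $W^\star$. The mean rewards are within $O(\varepsilon_N)$ of a linear function, whose parameter lists the monomials of $W^\star-\widehat W$. Since $\log|\widehat{\mathcal W}|=\widetilde O(md)$ and $\alpha=2$, the expected regret is
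$$\widetilde O\Big(dHN+(md)^2\sqrt T+(md)^{3/2}\,T\cdot\frac{(r\Gamma)^4d^2H^2\,md}N\Big).$$
Substituting $N$ gives the result. ∎

### B.4 Unrestricted Controls (proof of Remark 3.4)

In the basic model, modify the probe as follows. Draw $\Delta\sim\mathcal N(0,\tau^2I/m)$, let $\pi$ choose $u$ from the altered measurement $y_h+\Delta$, and record $(u,\,y_h-m\Delta,\,y_{h+1})$.

- The density of $v_h$ is at most $(1+1/m)^{m/2}\le2$ times that of $v_h+\Delta$. This gives (P1) with $r=1$.
- Given the mean of $x_h$, the earlier history, $y_h+\Delta$ and $u$, the state is Gaussian with covariance at least $\frac12\min\{\sigma,\tau\}^2I$. This gives (P2) with $s^2=\frac12\min\{\sigma,\tau\}^2$.
- The vector $\zeta=v_h-m\Delta$ is independent of $v_h+\Delta$ and has covariance $(m+1)\tau^2I$. This gives (P3) with $\sqrt{m+1}\,\tau$ in place of $\tau$.

The proof of Lemma 3.6 uses only these three properties. ∎

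## C Analysis of the Lower Bound

We use a standard wiretap coding lemma and include its proof.

**Lemma C.1.** *Let $0<a<b$. There is $\gamma_0\in(0,1]$ such that the following holds for all large $m$ and every finite set $\mathcal S$ with $|\mathcal S|\le e^{\gamma_0m}$. There exist a random pair $(S,z)$ with $S$ uniform on $\mathcal S$, a decoder $\hat S:\mathbb R^m\to\mathcal S$, and a law $q$ such that, with $\delta=e^{-\gamma_0m}$,*
$$\Pr(\hat S(z+a\xi)\ne S)\le\delta,\qquad \mathrm{TV}\big(\mathrm{Law}(S,z+b\xi),\ \mathrm{Unif}(\mathcal S)\otimes q\big)\le\delta .$$

*Proof.* For $t\in\{a,b\}$, let $q_t=\mathcal N(0,(a^2+t^2)I)$, and let $\imath_t(z,y)$ be the log density ratio of $\mathcal N(z,t^2I)$ to $q_t$ at $y$. If $z\sim\mathcal N(0,a^2I)$, then $\imath_t(z,z+t\xi)$ is a sum of $m$ i.i.d. subexponential variables of mean $I_t=\frac12\log(1+a^2/t^2)$. Put $\kappa=(I_a-I_b)/5>0$. Deviations of these sums by $\kappa m$ have probability $e^{-\Omega(m)}$.

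Suppose $|\mathcal S|\le e^{\kappa m}$. For each label, draw $M=\lceil e^{m(I_b+2\kappa)}\rceil$ independent codewords from $\mathcal N(0,a^2I)$. Let $z$ be a uniform codeword with label $S$.

Decode $y$ to the label of any codeword $z'$ with $\imath_a(z',y)\ge m(I_a-\kappa)$, and arbitrarily if there is none. The true codeword passes this test except with probability $e^{-\Omega(m)}$. By Markov's inequality, each other codeword passes with probability at most $e^{-m(I_a-\kappa)}$. There are at most $2e^{m(I_a-2\kappa)}$ of them, so the expected decoding error is $e^{-\Omega(m)}$.

Given a label, the density of $z+b\xi$ relative to $q_b$ is $M^{-1}\sum_ie^{\imath_b(z_i,y)}$, whose mean over codebooks is one. Split each term according to whether $\imath_b>m(I_b+\kappa)$. The upper parts contribute $e^{-\Omega(m)}$ to the expected $L^1(q_b)$ distance from one. The average of the lower parts has variance at most $e^{m(I_b+\kappa)}/M\le e^{-\kappa m}$.

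The sum of the two errors therefore has expectation $e^{-\Omega(m)}$. Fix a codebook achieving this, and take $q=q_b$ and $\gamma_0$ small enough. ∎

*Proof of Theorem 3.5.*

**The instance.** Apply Lemma C.1 with $a^2=\sigma^2+\ell^2$ and $b^2=\sigma^2+\tau^2$. Let $n=\lfloor\gamma_0m/2\rfloor$. The labels are the pairs $S=(S^1,S^0)\in\{\pm1\}^n\times\{\pm1\}^n$ with $\prod_jS^1_j=1$. The codeword $z$ defines the initial state $x_0=z+\epsilon_{-1}$.

Let $\mathcal U=\{\pm1\}^n$. Writing $\odot$ for the coordinatewise product, define
$$\Xi(S,u)=\frac1{2\sqrt n}\big(S^1+S^0,\ u\odot(S^1-S^0)\big),\qquad\psi(x,u)=\Xi(\hat S(x),u).$$
Then $\|\psi\|=1$. Its blur $\phi$ has resolution $\ell$, dimension $d=2n$ and control rank $r\le n+1$.

Put $R=\sigma\sqrt{2\log(8n)}$. For $w\in\{\pm1\}^n$, let $W_w=R\sqrt n\,[\,I_n\ \ \mathrm{diag}(w)\,]$, padded with zero rows. Its norm is $B=R\sqrt{2n}\le\sigma m$ for large $m$. For $j\le n$,
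$$(W_w\Xi(S,u))_j=\begin{cases}RS^1_j,&u_j=w_j,\\ RS_j^0,&u_j\ne w_j.\end{cases}$$
The cost is $\mathbf 1\{\prod_{j\le n}x_{1,j}<0\}$.

**An ideal episode.** In an ideal episode, $y_0\sim q$ is independent of $S$, and $x_1=W_w\Xi(S,u)+\epsilon_0$. The decoding bound gives
$$\mathbb E\max_u\|\phi(x_0,u)-\Xi(S,u)\|\le2\delta .$$
Replacing the true mean of $x_1$ by the ideal one thus costs at most $B\delta/\sigma$ in total variation. Then replacing the law of $(S,y_0)$ by the product law costs at most $\delta$. So for every controller, the real and ideal laws of $(y_0,u,x_1)$ are within $\delta'=(1+B/\sigma)\delta$. Over $T$ adaptive episodes they are within $T\delta'$.

**Regret.** If $u=w$, the mean of $x_1$ in an ideal episode has positive product over its first $n$ coordinates. The expected cost is then at most $n\cdot\frac12e^{-R^2/(2\sigma^2)}=1/16$.

If $u\ne w$, those coordinates are uniform on $\{\pm R\}^n$, because every proper subset of the coordinates of $S^1$ is uniform. The expected cost is then $1/2$, and the law of the observations does not depend on $w$.

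Draw $w$ uniformly. Until $w$ is first played, the ideal interaction can be coupled with one that is independent of $w$. Hence $w$ is played within $T$ episodes with probability at most $T2^{-n}$. In the real system, the expected regret of each episode is therefore at least
$$\tfrac12(1-T2^{-n})-T\delta'-\big(\tfrac1{16}+\delta'\big).$$
This is at least $1/4$ whenever $T\le\min\{2^n/8,\ 1/(16\delta')\}$. Both limits grow exponentially in $m$, which proves the theorem. ∎
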